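# Whom to Sample When Pooling: Optimal Per-Group Generalization of Shared Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared model can overfit one group badly while generalizing well on average. We ask how a budget of $N$ examples should be divided among $g$ groups so that a given learner is unlikely to overfit any particular one. For every learner whose loss class has Rademacher averages at most $\sqrt{d/n}$, we give a black-box sampling rule under which each group's generalization gap is, with probability $1-\delta$, of order at most
$$\sqrt{\frac{d\ln(1+g\delta)/\delta+g\ln(1/\delta)}{N}}.$$
This rate is optimal, even for empirical malfare minimization. The expected gap of every group is $O(\sqrt{(d\ln g+g)/N})$, whereas any split fixed in advance can suffer $\sqrt{dg/N}$. We also determine the optimal rate when the split is chosen with knowledge of the distributions.

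## 1 INTRODUCTION

Welfare-centric fair learning trains one model for $g$ groups by minimizing a *malfare function* of their empirical risks (Cousins, 2021). The compromise reached on the training set holds for a group only if that group's training risk is close to its true risk. Cousins, Kumar and Venkatasubramanian (2024) bound this per-group gap. They show that the other groups' data can help, by restricting the set of models likely to be learned.

However, their analysis takes the sample sizes as given, and the help may then fail to arrive. If the learner spends its whole capacity $d$ on a group with $N/g$ examples, that group's gap is $\sqrt{dg/N}$, just as if it had trained alone. Giving that group more data is not an obvious remedy, since the learner may then overfit another. We therefore ask: *can the sample sizes be chosen so that every group generalizes nearly as if the whole pool were its own?*

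We show that they can, for every learner, with no convexity and no similarity between groups. The table gives the worst-case budget needed for each group's gap to be at most $\varepsilon$ with probability $1-\delta$. Each entry is tight up to universal constants, once $\varepsilon$ and $\delta$ are below a universal constant.

| Sample sizes are chosen | $\varepsilon^2\times$ budget |
|---|---|
| in advance | $dg+g\ln\frac1\delta$ |
| adaptively, from the data | $\frac d\delta\ln(1+g\delta)+g\ln\frac1\delta$ |
| in advance, knowing the distributions | $d\min(g,\frac1\delta)+g\ln\frac1\delta$ |

The first row is classical, and the other two are our results. In the worst case, pooling thus helps an individual group precisely when the tolerated failure probability is well above $1/g$.

Section 2 gives notation and earlier work. Section 3 develops the upper and lower bounds, and Section 4 works through an example. Proofs appear in Appendix A.

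## 2 BACKGROUND

### 2.1 Preliminaries

Let $\mathcal H$ be a hypothesis class, and let $\ell(h,z)\in[0,1]$ be the loss of $h$ on example $z$. There are $g\ge2$ groups, with distributions $\mathcal D_{1:g}$. We write $\mathrm R(h,\mathcal D_i)$ for true risk and $\hat{\mathrm R}(h,\mathbf z_i)$ for empirical risk on a sample $\mathbf z_i$ of size $m_i$. The letters $c,C$ denote positive universal constants, and all suprema are assumed measurable.

**Group-Fair Learning.** A *learner* is any map from samples $\mathbf z_{1:g}$ to a model $\hat h\in\mathcal H$. Randomized learners are covered by drawing the seed once, in advance. The *gap* of group $i$ is
$$\Delta_i\doteq \mathrm R(\hat h,\mathcal D_i)-\hat{\mathrm R}(\hat h,\mathbf z_i).$$
Our main example is *empirical malfare minimization* (EMM), which minimizes $\mathrm M(i\mapsto\hat{\mathrm R}(h,\mathbf z_i))$ for a malfare function $\mathrm M$. The *power-means* are $\mathrm M_p(x)=(\sum_iw_ix_i^p)^{1/p}$, for $p\ge1$ and a positive probability vector $w$, together with the egalitarian $\mathrm M_\infty=\max$.

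**Statistical Background.** With $\sigma_j$ independent uniform signs, let
$$\hat{\mathfrak R}_n(\ell\circ\mathcal H,\mathbf z)\doteq\mathbb E\sup_{h}\frac1n\sum_{j=1}^n\sigma_j\ell(h,z_j),$$
and let $\mathfrak R_n(\ell\circ\mathcal H,\mathcal D)$ be its mean over $\mathbf z\sim\mathcal D^n$.

**Definition 1 (Capacity).** The class has *capacity* $d\ge1$ if $\hat{\mathfrak R}_n(\ell\circ\mathcal H,\mathbf z)\le\sqrt{d/n}$ for every $n$ and every list $\mathbf z$ of $n$ examples.

Under 0-1 loss, a VC class has capacity of the order of its VC dimension. Norm-bounded linear and kernel classes with bounded features and Lipschitz losses also have finite capacity.

**Definition 2 (Collectors).** A *collector* with budget $N$ requests at most $N$ examples. It chooses the group for each request using past answers and its own randomness. It then gives the learner a nonempty subsample $\mathbf z_i$ of each group's examples.

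An *informed* collector knows $\mathcal D_{1:g}$, draws the sizes $m_{1:g}$ at random before seeing any data, and passes on all its examples.

Throughout, $N\ge4g$. Validation examples and discarded examples count against the budget.

### 2.2 Related work

For fixed samples, per-group gaps have been bounded through uniform convergence (Diana et al., 2021), restricted classes (Cousins et al., 2024), and mutual information (Laakom et al., 2024). The last paper also suggests targeting data augmentation at classes that generalize poorly. Section 4 shows that no analysis of a split fixed in advance can beat $\sqrt{dg/N}$ in the worst case. Kulynych et al. (2022) control group gaps by making the learner differentially private, whereas we leave the learner unchanged.

**Adaptive sampling.** Abernethy et al. (2022) and Shekhar et al. (2021) sample the group with the largest estimated *risk*. The latter draw training and validation examples in pairs, as we do.

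Multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022) seeks small worst-group risk. Zhang et al. (2024) achieve it with $\tilde O((d+g)/\varepsilon^2)$ examples; see also Peng (2024) and Haghtalab et al. (2025). This is the closest work. Its guarantees concern the worst-group risk of purpose-built algorithms, and the analysis of Zhang et al. controls weighted averages of gaps. We control *each* gap, for a learner we do not choose, with sharp logarithms and sharp dependence on $\delta$. We borrow from Zhang et al. the ideas of resampling only at doublings and of taking a union bound over allocations.

**Techniques.** Lemma 3 is a standard Chevet-type estimate; compare Mendelson (2011). Its replication step follows Pisier's argument for equal-norm type 2 (see James, 1978). Proposition 5 uses the map from Nash's (1951) existence proof. Our validation sets influence the procedure only through threshold crossings, in the spirit of Dwork et al. (2015). The lower bound combines the nested halving of Azar et al. (1995) with secret sharing (Shamir, 1979). Elder (2016) uses related coding ideas in adaptive data analysis.

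## 3 BOUNDING GENERALIZATION ERROR BY ALLOCATING SAMPLES

We first show that all groups draw on one overfitting budget (Section 3.1). We then divide that budget using the distributions (Section 3.2) and using only the data (Section 3.3). Both divisions are optimal (Section 3.4). The two rates are
$$\rho_*(\delta)\doteq\sqrt{\frac{d\min(g,1/\delta)+g\ln(1/\delta)}N},\qquad \rho(\delta)\doteq\sqrt{\frac{d\ln(1+g\delta)/\delta+g\ln(1/\delta)}N}.$$

### 3.1 A Shared Overfitting Budget

Separate bounds allow $m_i\Delta_i^2\approx d$ for every group. A single model can spend $d$ only once.

**Lemma 3 (Overfitting Budget).** Suppose the class has capacity $d$, and the samples $\mathbf z_i\sim\mathcal D_i^{m_i}$ are independent. Fix a set $S$ of groups and $t\ge0$. With probability at least $1-e^{-t}$,
$$\sup_{h\in\mathcal H}\sum_{i\in S}m_i\bigl(\mathrm R(h,\mathcal D_i)-\hat{\mathrm R}(h,\mathbf z_i)\bigr)^2\le51d+7|S|+4t.$$

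We need this for many allocations at once. Put $n_0\doteq\lfloor N/(4g)\rfloor$, $n_k\doteq2^kn_0$, and $M\doteq gn_0$. For each group $i$ and *level* $k\ge0$, let $\mathbf z_{i,k}$ and $\mathbf v_{i,k}$ be training and validation blocks of $n_k$ examples from $\mathcal D_i$. All blocks are independent, and a block is requested only when needed. Define the *score* of a gap $x$ at level $k$, and the *rate* of a score $s$, by
$$s(k,x)\doteq\max\Bigl(0,\frac{n_kx^2}{204}-k\Bigr),\qquad \psi(s)\doteq\min\Bigl(\frac sd,\frac{e^{s/4}}g\Bigr).$$
The first branch of $\psi$ measures a group's share of the budget. The second discounts scores that ordinary sampling noise could explain.

**Lemma 4 (Bounded Total Rate).** Suppose the class has capacity $d$. There is an event $\mathcal E$, of probability at least $1-\frac1{4g}$, on which the following holds for all $h\in\mathcal H$ and all levels $k_{1:g}$. Take either

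- $x_i=\mathrm R(h,\mathcal D_i)-\hat{\mathrm R}(h,\mathbf z_{i,k_i})$ for all $i$, or
- $x_i=\hat{\mathrm R}(h,\mathbf v_{i,k_i})-\hat{\mathrm R}(h,\mathbf z_{i,k_i})$ for all $i$.

Then the scores $s_i=s(k_i,x_i)$ satisfy $\max_is_i\le d+\ln(eg)$ and $\sum_i\psi(s_i)\le6$.

### 3.2 Theoretical Allocations

Each group should receive data according to how much it is overfit, but its overfitting depends on the allocation. This suggests a fixed point.

The simplest version concerns expectations. Suppose the learner accepts any list of $N$ group-labelled examples. Draw $N-1$ of them from the mixture $\mathcal D_\pi=\sum_j\pi_j\mathcal D_j$, and insert $z\sim\mathcal D_i$ at a uniformly random position. Let $\gamma_i(\pi)\doteq\mathbb E[\mathrm R(\hat h,\mathcal D_i)-\ell(\hat h,z)]$ be the expected overfitting to this member of group $i$.

**Proposition 5 (Equilibrium Mixture).** For every such learner and all $\mathcal D_{1:g}$, some mixture $\pi$ satisfies $\max_i\gamma_i(\pi)\le2\mathfrak R_N(\ell\circ\mathcal H,\mathcal D_\pi)$.

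The usual bound for the pooled sample thus holds for each group, with the same constant. A fixed point of the rates gives a tail bound as well.

**Theorem 6 (Theoretical Allocation Bounds).** Suppose the class has capacity $d$. For every learner and all $\mathcal D_{1:g}$, there is an informed collector with budget $N$ such that, for all $i$ and all $\delta\in(0,\frac12]$,
$$\mathbb P\bigl(|\Delta_i|>C\rho_*(\delta)\bigr)\le\delta.$$

### 3.3 Empirical Allocations

The fixed point depends on the unknown distributions. The following collector needs only $N$, $g$, $d$, and the ability to train and evaluate models.

> **Algorithm 1.** Draw $\tau$ uniformly from $[0,M/12]$. Start each group at level $k_i=0$ with zero credit. Run the following from time $0$ to time $\tau$.
>
> 1. The current model $\hat h$ is the learner's output on $(\mathbf z_{i,k_i})_{i\le g}$. Its observed gaps are $\hat\Delta_i\doteq\hat{\mathrm R}(\hat h,\mathbf v_{i,k_i})-\hat{\mathrm R}(\hat h,\mathbf z_{i,k_i})$.
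> 2. Group $i$ earns credit at rate $\psi(s(k_i,\hat\Delta_i))$.
> 3. When its credit reaches $n_{k_i}$, *promote* it: reset its credit, increase $k_i$ by one, request its two new blocks, and retrain. Handle simultaneous promotions in index order.
> 4. If a promotion would bring the number of requested examples above $4M$, abort instead.
>
> On stopping or aborting, return the current training blocks and model.

Rates are constant between promotions, so the procedure can jump from one promotion to the next. Initialization costs $2M$ examples, and each promotion costs at least $4n_0$. The learner is therefore called at most $1+g/2$ times, and at most $4M\le N$ examples are used.

**Theorem 7 (Empirical Allocation Bounds).** Suppose the class has capacity $d$. For every learner, all $\mathcal D_{1:g}$, all $i$, and all $\delta\in(0,\frac12]$, Algorithm 1 satisfies
$$\mathbb P\bigl(|\Delta_i|>C\rho(\delta)\bigr)\le\delta.$$

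The probability is over both the data and $\tau$. The algorithm does not depend on $\delta$.

Informally, a group whose gap exceeds $\varepsilon$ doubles its sample within time about $d/\varepsilon^2$. Once it holds about $d/\varepsilon^2$ examples, it can no longer be overfit that much. It therefore spends little time overfit, and a random stopping time is unlikely to find it so.

**Corollary 8 (Expected Gaps and Malfare).** In the setting of Theorem 7, the following hold.

1. Every group satisfies $\mathbb E|\Delta_i|\le C\sqrt{(d\ln g+g)/N}$.
2. Suppose the learner is EMM for a convex malfare $\mathrm M$ that is 1-Lipschitz in $\|\cdot\|_\infty$, such as a power-mean. Then
$$\mathrm M\bigl(i\mapsto\mathbb E\,\mathrm R(\hat h,\mathcal D_i)\bigr)\le\inf_{h\in\mathcal H}\mathrm M\bigl(i\mapsto\mathrm R(h,\mathcal D_i)\bigr)+C\sqrt{\frac{(d+g)\ln g}N}.$$

Part 1 also applies to learners that minimize no malfare. For instance, a learner that keeps two groups' training risks within $\gamma$ of each other keeps the expected absolute difference of their true risks below $\gamma+2C\sqrt{(d\ln g+g)/N}$.

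### 3.4 Matching Lower Bounds

The factor $1/\delta$ and the logarithm in $\rho$ are both necessary. This remains true if the collector knows the learner and may choose which examples to keep.

**Theorem 9 (Optimality).** Fix $d\ge1$, $g\ge2$, $N\ge4g$, $\delta\le\frac1{100}$, and a power-mean malfare. In each of parts 1–3, the learner is EMM over some class of capacity $d$ for which the empirical minimizer is unique.

1. For every collector, there are distributions and a group $i$ with $\mathbb P(|\Delta_i|>c\min(1,\rho(\delta)))>\delta$.
2. There are distributions for which every informed collector has a group $i$ with $\mathbb P(|\Delta_i|>c\min(1,\rho_*(\delta)))>\delta$.
3. There are distributions for which every collector has $\max_i\Delta_i>c\min(1,\sqrt{dg/N})$ with probability one.
4. If $d\ge16g+2\log_2N$ is an integer, parts 1 and 2 also hold for some learner over at most $2^d$ binary classifiers with 0-1 loss.

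Part 3 parallels the lower bound of Zhang et al. (2024) for proper learning. It explains why our guarantees are stated group by group. A collector cannot always prevent *some* group from being badly overfit, but it can make that outcome unlikely for each group.

## 4 AN EXAMPLE

The following kernel class shows why a split fixed in advance fails. Let $\mathcal H$ contain the finitely supported functions $h:[0,1]\to[0,\frac12]$ with $\sum_xh(x)^2\le d$. Labels lie in $\{\frac12,1\}$, and the loss is $|y-h(x)|=y-h(x)$. By Cauchy–Schwarz, the class has capacity $d$.

Suppose the sizes $m_{1:g}$ are chosen, possibly at random, without reference to the data or the distributions. Some group $i$ has $\mathbb Em_i\le N/g$. Let $x$ be uniform on $[0,1]$ in every group. Give group $i$ the label $1$ and all other groups the label $\frac12$.

Group $i$ always has the largest empirical risk, so egalitarian EMM maximizes the average of $h$ over its $m_i$ points. True risks do not depend on $h$. Hence
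$$\Delta_i=\min\bigl(\tfrac12,\sqrt{d/m_i}\bigr),$$
exactly as under separate training. By Markov's inequality, this is at least $\min(\frac12,\sqrt{dg/(2N)})$ with probability at least $\frac12$.

Together with Lemma 3 and Theorem 9, this gives the first row of the table. For $d\ge g$ and $N\ge dg$, Algorithm 1 improves the worst group's expected gap by a factor of order at least $\sqrt{g/\ln g}$.

## 5 CONCLUSION

Pooling regularizes because a shared model has one overfitting budget for all groups. Sampling groups according to their observed gaps spreads that budget nearly evenly, whatever the learner does, and attains the best possible worst-case tail for each group.

Our constants are large and unoptimized, and our lower-bound classes are artificial. Natural classes may allow the logarithm to be removed. It would also be useful to replace the known bound $d$ by the capacity that the learner actually uses, perhaps through the restricted classes of Cousins et al. (2024).

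## A Proofs

### Proof of Lemma 3

We first extend Definition 1 to weighted sums. For any examples $z_j$ and any unit vector $a$, we claim that
$$\mathbb E\sup_h\sum_j\sigma_ja_j\ell(h,z_j)\le\sqrt{\pi d/2}.\tag{1}$$
Repeat $z_j$ exactly $K_j=\lceil Ka_j^2\rceil$ times, and let $W_j$ be the sum of the signs on its copies. Then $W_j$ has the law of $\sigma_j|W_j|$ with $\sigma_j$ independent. Jensen's inequality and Definition 1 give
$$\mathbb E\sup_h\sum_j\sigma_j(\mathbb E|W_j|)\,\ell(h,z_j)\le\mathbb E\sup_h\sum_jW_j\ell(h,z_j)\le\sqrt{d\textstyle\sum_jK_j}.$$
Divide by $\sqrt K$ and let $K\to\infty$. Since $\mathbb E|W_j|/\sqrt K\to\sqrt{2/\pi}\,|a_j|$, this proves (1).

For a unit vector $b\in\mathbb R^S$, let
$$Y_b=\sup_h\sum_{i\in S}b_i\sqrt{m_i}\bigl(\mathrm R(h,\mathcal D_i)-\hat{\mathrm R}(h,\mathbf z_i)\bigr).$$
Each example from group $i$ has weight $b_i/\sqrt{m_i}$, and the squared weights sum to one. Symmetrization and (1) give $\mathbb EY_b\le\sqrt{2\pi d}$. McDiarmid's inequality then gives $\mathbb P(Y_b>\sqrt{2\pi d}+\theta)\le e^{-2\theta^2}$.

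Take $2\theta^2=|S|\ln5+t$, and apply a union bound over a $\frac12$-net of the unit sphere with at most $5^{|S|}$ points. The norm of a vector is at most twice its largest inner product with a net point. So with probability at least $1-e^{-t}$, the supremum in the lemma is at most
$$4(\sqrt{2\pi d}+\theta)^2\le16\pi d+4|S|\ln5+4t\le51d+7|S|+4t.\qquad\blacksquare$$

### Proof of Lemma 4

Let $\phi(\nu)=\nu\ln(eg/\nu)$. On $\{1,\dots,g\}$ this function is increasing, and it is at least each of $\nu$, $\ln\binom g\nu$, and $\ln(eg)$.

For each set $S$ of size $\nu\ge1$ and each choice of levels $(k_i)_{i\in S}$, apply Lemma 3 with
$$t=\ln(8g)+\ln\tbinom g\nu+\nu\ln2+\sum_{i\in S}(k_i+1)\ln2.$$
The failure probabilities sum to at most $\frac1{8g}$. Outside these failures, for all $S$, all levels, and all $h$,
$$\sum_{i\in S}n_{k_i}\bigl(\mathrm R(h,\mathcal D_i)-\hat{\mathrm R}(h,\mathbf z_{i,k_i})\bigr)^2\le51d+26\phi(\nu)+3\sum_{i\in S}k_i.$$
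Let $\mathcal E$ be the event that this holds for both the training and the validation blocks.

On $\mathcal E$, for either choice of the $x_i$, the sum $\sum_{i\in S}n_{k_i}x_i^2$ is at most four times the right side. Apply this to the members of $S$ with positive score and divide by $204$. Since $\phi$ is increasing, we obtain
$$\sum_{i\in S}s_i\le d+\phi(|S|)\quad\text{for all nonempty }S.\tag{2}$$
Singletons give the first claim.

For the second claim, relabel so that $s_1\ge\dots\ge s_g$. Let $\nu$ be the largest index with $s_\nu\ge2\ln(eg/\nu)$, or zero if there is none. If $\nu\ge1$, then $\sum_{i\le\nu}s_i\ge2\phi(\nu)$, so (2) forces $\sum_{i\le\nu}s_i\le2d$. For $i>\nu$ we have $e^{s_i/4}\le\sqrt{eg/i}$. Hence
$$\sum_i\psi(s_i)\le2+\sum_{i=1}^g\sqrt{\frac e{gi}}\le2+2\sqrt e<6.\qquad\blacksquare$$

### Proof of Proposition 5

Each $\gamma_i$ is a polynomial in $\pi$. Put $\bar\gamma=\sum_i\pi_i\gamma_i$ and $f_i=\max(0,\gamma_i-\bar\gamma)$. By Brouwer's theorem, the map $\pi\mapsto(\pi+f)/(1+\sum_jf_j)$ has a fixed point in the simplex. At that point, $f_i=\pi_i\sum_jf_j$ for all $i$. Some $i$ has $\pi_i>0$ and $\gamma_i\le\bar\gamma$, which forces $\sum_jf_j=0$. Thus $\max_i\gamma_i\le\bar\gamma$.

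For an i.i.d. sample from the mixture, with group labels $I_j$, we have
$$\bar\gamma=\mathbb E\,\frac1N\sum_{j=1}^N\bigl(\mathrm R(\hat h,\mathcal D_{I_j})-\ell(\hat h,z_j)\bigr).$$
Take the supremum over $h$ and symmetrize conditionally on the labels. This bounds $\bar\gamma$ by $2\mathfrak R_N(\ell\circ\mathcal H,\mathcal D_\pi)$. $\blacksquare$

### Two facts used for Theorems 6 and 7

Both collectors train on one block $\mathbf z_{i,k}$ per group.

*Small $\delta$.* Apply Lemma 3 with $S=\{i\}$ and $t=\ln(1/\delta)+(k+1)\ln2$, and take a union bound over $k$. With probability at least $1-\delta$, whichever level is used,
$$\Delta_i^2\le\bigl(61d+4\ln(1/\delta)\bigr)/n_0.$$
We have $n_0\ge N/(8g)$, and $\ln(1+g\delta)/\delta\ge g\ln2$ when $g\delta\le1$. Both theorems follow for $\delta<1/g$. From now on assume $\delta\ge1/g$, so that $\mathbb P(\mathcal E^c)\le\delta/4$.

*Large gaps have large scores.* For $u\ge1$, let $\varepsilon_u=\sqrt{408u/n_0}\le C\sqrt{gu/N}$. Then
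$$|x|>\varepsilon_u\quad\Longrightarrow\quad s(k,x)\ge2u2^k-k\ge u2^k.\tag{3}$$
We also use that $\psi$ is increasing and that $1/\psi(s)\le d/s+ge^{-s/4}$.

### Proof of Theorem 6

Let $Q=\{\pi\in[0,1]^g:\sum_i\pi_i\le1\}$. Given $\pi\in Q$, put $\lambda_i=1+g\pi_i$ and $k_i=\lfloor\log_2\lambda_i+U_i\rfloor$, where the $U_i$ are independent and uniform on $[0,1)$. Train on the blocks $\mathbf z_{i,k_i}$. Since $\lambda_i/2\le2^{k_i}\le2\lambda_i$, this uses at most $4M\le N$ examples.

Define $F_i(\pi)=\frac16\mathbb E[\mathbf 1_{\mathcal E}\,\psi(s(k_i,\Delta_i))]$. Lemma 4 gives $F(\pi)\in Q$. The levels range over a fixed finite set, are independent of the blocks, and have a law that is continuous in $\pi$. So $F$ is continuous, and Brouwer's theorem gives a point $\pi=F(\pi)$. The collector uses this $\pi$.

Let $u=70\bigl(\frac d{g\delta}+\ln\frac1\delta\bigr)\ge8$. By (3), Markov's inequality, and $\pi_i\le\lambda_i/g$,
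$$\mathbb P(\mathcal E,\ |\Delta_i|>\varepsilon_u)\le\frac{6\pi_i}{\psi(u\lambda_i/2)}\le\frac{12d}{gu}+6\lambda_ie^{-u\lambda_i/8}\le\frac{12d}{gu}+6e^{-u/8}\le\frac\delta2.$$
Adding $\mathbb P(\mathcal E^c)$ and noting that $\varepsilon_u\le C\rho_*(\delta)$ completes the proof. $\blacksquare$

### Proof of Theorem 7

Consider the run over the whole interval $[0,M/12]$. It is determined by the blocks, and the algorithm returns its state at the independent time $\tau$. Fix a group $i$, and set
$$y=g\delta\ge1,\qquad D=d+\ln(eg),\qquad u=70\Bigl(\frac{D\ln(1+y)}y+\ln\frac1\delta\Bigr),\qquad q=e^{-u/4}\le\delta^{17}.$$

*Step 1: there is no abort on $\mathcal E$.* By Lemma 4, the total credit earned is at most $6\cdot M/12=M/2$. A promotion from level $k$ consumes $n_k$ credit and needs $2n_{k+1}=4n_k$ examples. All attempted promotions together therefore need at most $2M$ examples, in addition to the initial $2M$.

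*Step 2: the observed gap is rarely large.* Work on $\mathcal E$. While group $i$ is at level $k$ with $|\hat\Delta_i|>\varepsilon_u$, it earns credit at rate at least $\psi(u2^k)$, by (3). It earns at most $n_k$ credit at that level. The total duration of such periods is therefore at most
$$\frac{n_k}{\psi(u2^k)}\le\frac{n_0d}u+M2^kq^{2^k}.$$
Scores never exceed $D$, so such periods occur only at levels with $u2^k\le D$. There are at most $\log_2(1+2D/u)\le\log_2(1+y)$ of these levels. Also, $\sum_k2^kq^{2^k}\le\sum_{j\ge1}jq^j\le4q$. Summing over levels and dividing by $M/12$ gives
$$\mathbb P(\mathcal E,\ |\hat\Delta_i|>\varepsilon_u)\le\frac{12d}{gu}\log_2(1+y)+48q\le\frac\delta4+48q.$$

*Step 3: the validation block remains accurate.* Fix $k$. Consider a modified run, with the same blocks and the same $\tau$, in which group $i$ earns no credit once it reaches level $k$. This run never reads $\mathbf v_{i,k}$, so its output $h^{(k)}$ is independent of that block.

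In the real run, $\mathbf v_{i,k}$ affects only the credit of group $i$ at level $k$. That credit has no effect until it triggers a promotion or an abort. So if the real run does not abort and ends with $k_i=k$, the two runs make the same promotions at the same times, and $\hat h=h^{(k)}$. Hoeffding's inequality, applied to each $h^{(k)}$, gives
$$\mathbb P\bigl(\mathcal E,\ |\mathrm R(\hat h,\mathcal D_i)-\hat{\mathrm R}(\hat h,\mathbf v_{i,k_i})|>\varepsilon_u\bigr)\le\sum_{k\ge0}2e^{-2n_k\varepsilon_u^2}\le4q.$$

*Step 4: conclusion.* Combining these bounds with $\mathbb P(\mathcal E^c)\le\delta/4$ gives
$$\mathbb P(|\Delta_i|>2\varepsilon_u)\le\delta/2+52q\le\delta.$$
It remains to bound $u$. Write $\ln(eg)=\ln(ey)+\ln(1/\delta)$. Since $\ln(ey)\le2\sqrt y$ and $\ln(1+y)\le\sqrt y\le y$,
$$\ln(eg)\,\frac{\ln(1+y)}y\le2+\ln\frac1\delta\le4\ln\frac1\delta.$$
Therefore $gu\le350N\rho(\delta)^2$, and so $2\varepsilon_u\le C\rho(\delta)$. $\blacksquare$

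### Proof of Corollary 8

For part 1, integrating the quantile function of $|\Delta_i|$ gives $\mathbb E|\Delta_i|\le2C\int_0^{1/2}\rho(\delta)\,d\delta$. The claim follows from
$$\rho(\delta)\le\sqrt{\frac{d\ln(1+g)}{N\delta}}+\sqrt{\frac{g\ln(1/\delta)}N}.$$

For part 2, let $\varepsilon$ be the bound in part 1, and fix $h\in\mathcal H$. Write $\mathrm R(\cdot)$ and $\hat{\mathrm R}(\cdot)$ for the vectors of per-group risks. The Lipschitz property, Jensen's inequality, and the definition of EMM give
$$\mathrm M(\mathbb E\,\mathrm R(\hat h))-\varepsilon\le\mathbb E\,\mathrm M(\hat{\mathrm R}(\hat h))\le\mathbb E\,\mathrm M(\hat{\mathrm R}(h))\le\mathrm M(\mathrm R(h))+\mathbb E\sup_{i,k}|\hat{\mathrm R}(h,\mathbf z_{i,k})-\mathrm R(h,\mathcal D_i)|.$$
By Hoeffding's inequality, the supremum exceeds $t$ with probability at most $2g\sum_ke^{-2n_kt^2}$. Its mean is therefore at most $C\sqrt{\ln(g)/n_0}$. $\blacksquare$

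### Proof of Theorem 9

We treat the two terms of each rate separately, and then use the class belonging to the larger term.

We need one anti-concentration bound. If $\hat p$ is the mean of $m$ fair bits and $0<\varepsilon\le\frac1{12}$, then
$$\mathbb P(\hat p\le\tfrac12-2\varepsilon)=\mathbb P(\hat p\ge\tfrac12+2\varepsilon)\ge\tfrac1{16}e^{-16m\varepsilon^2}.\tag{4}$$
To see this, put $p=\frac12+2\varepsilon$. Greenberg and Mohri (2014) show that $\mathbb P(\mathrm{Bin}(m,p)\ge mp)>\frac14$ whenever $p>1/m$, and the case $m=1$ is immediate. The likelihood ratio of $p$-biased bits to fair bits has second moment $(1+16\varepsilon^2)^m$. Cauchy–Schwarz now gives (4).

**The term $g\ln(1/\delta)$.** Let $\mathcal H$ contain one classifier. Under the instance $\mathbb P_0$, its loss is a fair bit in every group. Some group $i$ receives at most $N/g$ requests in expectation. Put
$$\varepsilon=\min\Bigl(\frac1{12},\sqrt{\frac{g\ln(1/\delta)}{48N}}\Bigr).$$
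For an informed collector, (4) and Jensen's inequality give $\mathbb P_0(\Delta_i\ge2\varepsilon)\ge\delta^{1/3}/16>\delta$.

For a general collector, let $\mathbb P_1$ change the mean of group $i$ to $\frac12+3\varepsilon$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le-\frac N{2g}\ln(1-36\varepsilon^2)\le\frac{24N\varepsilon^2}g\le\frac12\ln\frac1\delta.$$
Let $A$ be the event that the training risk of group $i$ exceeds $\frac12+\frac32\varepsilon$. The Bretagnolle–Huber inequality gives
$$\mathbb P_0(A)+\mathbb P_1(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}\ge\tfrac12\sqrt\delta>2\delta.$$
So in one of the two instances, $|\Delta_i|>\varepsilon$ with probability greater than $\delta$.

**The term involving $d$.** Fix integers $r\ge1$ and $L\ge0$ with $r2^L\le g$, and put
$$B=\Bigl\lfloor\frac{8N}{r(L+1)}\Bigr\rfloor+1\le\frac{9N}{r(L+1)}.$$

*Step 1: random distributions.* Place $r2^L$ of the groups at the leaves of $r$ complete binary trees of depth $L$. Give each internal node $v$ an independent fair bit $\beta_v$, which points to one of its children. Following the pointers gives a *marked path* and a *marked group* in each tree.

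Take a finite field $\mathbb F$ containing disjoint sets $\Lambda_1,\dots,\Lambda_g$ of $5N^2$ nonzero elements each. For each internal node $v$, independently draw a uniform polynomial $P_v$ of degree less than $B$ with $P_v(0)=\beta_v$.

An example from group $i$ consists of the index $i$, a uniform point $\alpha\in\Lambda_i$, and the values $P_v(\alpha)$ for the ancestors $v$ of $i$. Groups outside the trees report zeros for these values. The example space is thus $[g]\times\mathbb F^{L+1}$. Values of $P_v$ at $B$ distinct points determine $\beta_v$. Values at fewer than $B$ distinct nonzero points are jointly uniform and independent of $\beta_v$.

*Step 2: target groups.* Call a set $Z$ of examples *admissible* if $|Z|\le N$ and it contains an example from every group. Define $T(Z)$ by visiting the trees in order, starting at each root.

- If fewer than $B$ elements of $Z$ come from the leaves of the current node's subtree, stop. Let $T(Z)$ be that set of leaves.
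- Otherwise, at an internal node, interpolate $\beta_v$ and move to the indicated child. If interpolation does not yield a bit, move left.
- Otherwise, at a leaf, go to the next tree. After the last tree, set $T(Z)=\emptyset$.

Fewer than $B$ elements of $Z$ come from $T(Z)$, and hence $|T(Z)|<B$. When $Z$ is the set of distinct training examples, every interpolation is correct. In that case $T(Z)$ is either empty or contains a marked group.

*Step 3: the target is often nonempty.* We claim that every collector has $\mathbb P(T(Z)=\emptyset)\le\frac12$, where the probability includes the random instance. If $L=0$, an empty target requires $rB>N$ examples, so the probability is zero.

Let $L\ge1$. Say that an internal node *opens* when the collector makes its $B$-th request in that node's subtree, before the request is answered. By Step 1, we may defer the choice of $\beta_v$. Until $v$ opens, we supply uniform values for $P_v$, consistently on repeated points. When it opens, we toss $\beta_v$ and draw $P_v$ from its conditional law. Ancestors open no later than their descendants, and we process simultaneous openings from the root down.

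Just before $\beta_v$ is tossed, it is therefore already determined whether $v$ lies on a marked path. We can also fix a child whose subtree received at least $B/2$ of the $B$ requests. Call a toss on a marked path a *miss* if it points away from that child. Given the past, each such toss is a miss with probability $\frac12$.

The children avoided by misses root disjoint subtrees. The number of misses is therefore at most
$$2N/B<r(L+1)/4\le rL/2.$$
If $T(Z)=\emptyset$, all $rL$ internal nodes on marked paths have opened. Padding the sequence of tosses to length $rL$ with fair coins gives
$$\mathbb P(T(Z)=\emptyset)\le\mathbb P\bigl(\mathrm{Bin}(rL,\tfrac12)<rL/2\bigr)\le\tfrac12.$$

*Step 4: a class for which EMM overfits the target.* Set
$$a=\min\Bigl(\frac12,\sqrt{\frac d{9B}}\Bigr),\qquad\eta=\frac1{6\sqrt N},\qquad\zeta=\frac{\eta\min_iw_i}{2N^2},$$
taking $w$ uniform if the malfare is egalitarian. For each admissible $Z$, include a hypothesis $h_Z$ with loss
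$$\ell(h_Z,z)=\zeta|Z|+\mathbf 1[z\notin Z]\bigl(\eta+a\,\mathbf 1[\mathrm{group}(z)\in T(Z)]\bigr)\in[0,1].$$
This can be realized as absolute loss against the label zero. The class does not depend on the random instance.

To check the capacity, write the loss as
$$(\eta+\zeta|Z|)+a\mathbf 1[\mathrm{group}(z)\in T(Z)]-a\mathbf 1[z\in Z,\ \mathrm{group}(z)\in T(Z)]-\eta\mathbf 1[z\in Z].$$
Each term is linear in a fixed unit-norm feature: a constant, a one-hot encoding of the group, or a one-hot encoding of $z$. The four coefficient vectors have norms at most $2\eta$, $a\sqrt B$, $a\sqrt B$, and $\eta\sqrt N$. Cauchy–Schwarz and subadditivity give
$$\sqrt n\,\hat{\mathfrak R}_n\le2\eta+2a\sqrt B+\eta\sqrt N\le\tfrac13+\tfrac23\sqrt d\le\sqrt d.$$

Now let $Z$ be the set of distinct training examples. The empirical malfare of $h_Z$ is $\zeta|Z|\le\zeta N$. If $Z'\supsetneq Z$, that of $h_{Z'}$ is $\zeta|Z'|$, which is larger. If $Z'\not\supseteq Z$, some group has empirical risk at least $\eta/N$, so the malfare is at least $\eta\min_iw_i/N>\zeta N$. Thus $h_Z$ is the unique minimizer.

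The set $Z$ has mass at most $1/(5N)$ under each $\mathcal D_i$. Every $i\in T(Z)$ therefore has
$$\Delta_i>\frac a2\ge c\min\Bigl(1,\sqrt{\frac{dr(L+1)}N}\Bigr).\tag{5}$$

*Step 5: parts 1–3.* By Step 3 and averaging, there is a fixed instance in which one of the $r$ marked groups satisfies (5) with probability at least $1/(2r)$. Take $r=\min(g,\lfloor1/(4\delta)\rfloor)$. Then $1/(2r)>\delta$ and $r\ge\min(g,1/\delta)/8$.

For part 2, take $L=0$. The instance is then deterministic, so knowing it does not help the collector.

For part 1, take $L=\lfloor\log_2(g/r)\rfloor$. If $r=g$, then $r\ge\ln(1+g\delta)/\delta$. Otherwise $r\ge1/(8\delta)$ and
$$L+1\ge\max\bigl(1,\log_2(4g\delta)\bigr)\ge\tfrac12\ln(1+g\delta).$$
In both cases $r(L+1)\ge\ln(1+g\delta)/(16\delta)$, as required.

For part 3, take instead $r=g$ and $L=0$.

*Step 6: part 4.* We replace Step 4. Append $2^d$ independent fair bits to every example, and let the $j$-th classifier have loss equal to the $j$-th bit. All true risks are $\frac12$, and the bits do not affect Step 3. Put $\varepsilon=\min(\frac1{12},\sqrt{d/(100B)})$.

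Draw the first $N$ examples of every group in advance. Fix a set $Y$ of fewer than $B$ positions among them. Say that a classifier *fits* $Y$ if its empirical risk is at most $\frac12-2\varepsilon$ on each group's nonempty part of $Y$. By (4), each classifier does so independently, with probability at least
$$16^{-g}e^{-16B\varepsilon^2}\ge2^{-d/2}.$$
Since $2^{d/2}\ge2gN$, the probability that some $Y$ is fitted by no classifier is at most $2^{gN}\exp(-2^{d/2})\le\frac1{10}$. Also, the collector sees a repeated $\alpha$ with probability at most $\binom N2/(5N^2)\le\frac1{10}$.

The learner computes $T(Z)$, ignoring the appended bits. It returns a classifier that fits the training examples from $T(Z)$, if one exists. With probability at least $\frac12-\frac2{10}$, some marked group then has $\Delta_i\ge2\varepsilon$. This gap has the same order as (5), and $3/(10r)>\delta$, so Step 5 gives parts 1 and 2 for this learner. $\blacksquare$
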